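# HOW MANY CATEGORIES MUST A PROXY HAVE? AN ENTROPY THRESHOLD FOR LONGITUDINAL PROXIMAL CAUSAL INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal causal inference with categorical data rests on a counting rule: each proxy should have at least as many categories as the unmeasured confounder. This paper shows that a different count governs longitudinal data with autoregressive proxies. Let $\rho$ be the spectral radius of the graph of possible confounder transitions, so that $\log\rho$ is its topological entropy. If both proxies have more than $\rho$ categories, then a fixed run-in period and a fixed proxy memory give identification at almost every model and every horizon, through the usual bridge recursions. If either proxy has fewer than $\rho$ categories, identification fails at almost every model once the horizon is long. Treatment and outcome may depend arbitrarily on the hidden path during the study. In particular, two binary proxies suffice for a progressive disease with any number of stages, whereas an outcome proxy with serially independent errors needs one category per stage. For explicit proxy laws, arbitrarily close to memoryless ones, the bridges have a closed form and the sample size needed is only singly exponential in the horizon.

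## 1 INTRODUCTION

Proximal causal inference (PCI) corrects for an unmeasured confounder $U$ by using a treatment proxy $Z$ and an outcome proxy $W$ (Miao et al., 2018). The proxies must be rich enough. When the variables have $d_U,d_Z,d_W$ categories, the accepted requirement is

$$\min(d_Z,d_W)\ge d_U.$$

It appears in the longitudinal theory of Ying et al. (2023, Eq. 6) and remains in current use (Zhang et al., 2026). It says that a yes/no symptom cannot stand in for a disease with ten stages.

Work on sequential data falls into two lines. The first lets treatment and outcome depend on the entire hidden history, and imposes the counting rule (Ying et al., 2023). The second pools several readings into one large proxy, but requires every mechanism to depend on the hidden process only through its current state (Nair & Jiang, 2021).

The Neural-PCI paper (Anonymous, 2027) has features of both. Its bridges read full proxy histories, its confounder is Markov, and each of its simulated proxies depends on its own past. Its completeness condition (Assumption A.7) is nevertheless summarized by the same counting rule. This raises a question: *when the confounder has dynamics and the proxies have memory, how many categories are actually needed?*

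Counting hidden paths suggests that the entropy of the confounder should matter. But attaining an entropy bound normally takes an encoder and a delay, and neither is available. The confounder may jump to any of a hundred states at time $t$, and a binary proxy records one noisy bit about that jump before treatment is chosen. The bridge for time $t$ cannot use later readings.

Serial dependence overcomes this. In an autoregressive proxy, past noise determines which feature of the current state is measured next. Occasionally that noise spells out a correct guess of the confounder's future. A bridge can place all its weight on records that contain guesses, and use signed weights to cancel the wrong ones.

**Contributions.**

- (i) The number of categories needed for generic identification is shown to be governed by the spectral radius $\rho$ of the transition graph, with a matching converse. Unrestricted transitions give $\rho=d_U$.
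- (ii) Proxy memory is shown to be necessary for this gain.
- (iii) Bridges are constructed in closed form, with a growth rate in the horizon that does not depend on $d_U$. A finite-sample bound for joint moment estimation follows.

Section 2 sets up the model, Section 3 describes the construction, Section 4 states the results, and Section 5 gives examples. Proofs and related work are in the appendices.

## 2 PROXIMAL IDENTIFICATION AND THE CARDINALITY BARRIER

Let $G$ be a directed graph on the $d_U$ confounder states. Loops are allowed, and every state has a predecessor and a successor. Write $\mathcal P_j$ for the set of walks with $j$ vertices and $N_j=|\mathcal P_j|$. If $\rho$ is the spectral radius of the adjacency matrix, then $N_j^{1/j}\to\rho$. Put $d=\min(d_Z,d_W)\ge2$.

Visits occur at $t=-\ell,\dots,T-1$. The first $\ell$ visits form a *run-in*, during which the confounder moves and proxies are recorded, but no treatment is decided. The histories $\bar Z_t,\bar W_t$ include the run-in. Measured common causes are omitted. Each variable is drawn with fresh randomness as follows.

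- **Confounder.** $(U_{-\ell},\dots,U_0)$ has a positive law on $\mathcal P_{\ell+1}$. For $t\ge1$, $U_t$ is a successor of $U_{t-1}$, drawn with positive probabilities that depend arbitrarily on $(U_{0:t-1},\bar A_{t-1})$.
- **Proxies of order $K$.** $Z_t$ is drawn from a positive *table* $p^Z(\cdot\mid\xi,U_t)$. The *context* $\xi$ consists of the previous $K$ readings of $Z$, or all previous readings if there are fewer. $W_t$ is drawn in the same way from a table $p^W$ and its own past.
- **Treatment.** For $t\ge0$, the binary $A_t$ has probabilities $\pi_t(\cdot\mid U_{0:t},\bar Z_t,\bar A_{t-1})\in(0,1)$.
- **Outcome.** $Y$ is binary with mean $y(U_{0:T-1},\bar W_{T-1},\bar A_{T-1})\in(0,1)$.

A *model* is a choice of all these probabilities, and "almost every" refers to Lebesgue measure on them. The conditional independences of Ying et al. (2023) hold, with the run-in absorbed into time $0$. Assumption A.6 of Anonymous (2027) is not imposed. It generally fails for a moving confounder, because $Z_{t-1}$ remains informative about $U_{t-1}$ given $U_t$.

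Fix a treatment sequence $\bar a$ and let $\theta=\mathbb E[Y^{\bar a}]$. Call $\theta$ *identified* at a model if every model with the same law of $(\bar Z,\bar W,\bar A,Y)$ has the same $\theta$.

### 2.1 Bridge Functions and Identification

Let $I_t=\mathbf 1(\bar A_t=\bar a_t)$, $H_t=h_t(\bar W_t)$ and $Q_t=q_t(\bar Z_t)$, with $H_T=Y$ and $I_{-1}=Q_{-1}=1$. Along $\bar a$, the outcome and treatment recursions are

$$\mathbb E[I_t(H_t-H_{t+1})\mid\bar Z_t]=0,\qquad \mathbb E[I_tQ_t-I_{t-1}Q_{t-1}\mid\bar W_t]=0,\qquad 0\le t<T.\tag{1}$$

Call the recursions *valid* if both have solutions and all solutions satisfy

$$\theta=\mathbb E[H_0]=\mathbb E[I_{T-1}Q_{T-1}Y]=\mathbb E\Big[H_0+\sum_tI_tQ_t(H_{t+1}-H_t)\Big].\tag{2}$$

These are the P-OR, P-IPW and P-DR formulas. Using them requires no knowledge of $G$, $d_U$ or $K$.

### 2.2 The Cardinality Barrier

Suppose $K=0$ and some state has more than $d_W$ successors. Consider the hidden paths that share a history ending in that state and differ only at the next step. Their laws for $\bar W_t$ are linearly dependent. A signed combination of these paths is then invisible to the outcome proxy, however long the record and however small the entropy. Any positive result has to remove such dependences at all times at once, with one finite table.

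## 3 THE CONSTRUCTION: PROXIES THAT GUESS AND CHECK

Assume $\rho<d$. Choose a block length $b$, and then $\ell$, such that

$$4b(b+1)N_b\le d^{\,b-3},\qquad k=2b-1,\qquad N_\ell\le d^{\,\ell-k},\qquad K_0=\ell+k.\tag{3}$$

This is possible because $N_j^{1/j}\to\rho$, and it does not involve $T$. Let $K\ge K_0$ and consider one proxy, with alphabet $[m]=\{0,\dots,m-1\}$, $m\ge d$.

The aim is one special family of tables. Because rank deficiency is a polynomial condition, that family will settle the question for almost every table.

### 3.1 A Code for Hidden Paths

Lemma B.1 gives distinct words $\mathrm{code}(w,j)\in[m]^b$, one for each walk $w\in\mathcal P_b$ and each *label* $j\in\{0,\dots,b\}$. In a concatenation of these words, padded with 1s at both ends, codewords occur only where they were placed.

Take a path $v=(v_0,\dots,v_t)\in\mathcal P_{t+1}$. Cut it into blocks numbered $0,\dots,J$, where $J=\lfloor t/b\rfloor$. Their lengths are $b_i=b$ for $i<J$ and $b_J=t+1-Jb$. Extend the last block to a walk with $b$ vertices by a fixed rule, and call the resulting blocks $v^0,\dots,v^J$. For labels $\mathbf j=(j_0,\dots,j_J)$ with $0\le j_i\le b_i$, define

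$$\sigma(v,\mathbf j)=1^{b-1}\,\mathrm{code}(v^0,j_0)\in[m]^k,$$

$$z(v,\mathbf j)=\mathrm{code}(v^1,j_1)\cdots\mathrm{code}(v^J,j_J)\,1^{b_J}\in[m]^{t+1}.$$

Thus the readings during block $i$ spell out block $i+1$. The string $\sigma$, which announces block $0$, has to come from the run-in.

### 3.2 Extracting Randomness from the Run-In

The run-in readings depend on an unknown hidden path, so they cannot be treated as pure noise. Let $R(\mathbf u,e)$ be the probability of run-in readings $e\in[m]^\ell$ given the run-in path $\mathbf u\in\mathcal P_\ell$.

Lemma B.2 gives disjoint sets $E_\sigma\subset[m]^\ell$, one for each $\sigma\in[m]^k$. For almost every table, each $E_\sigma$ indexes a basis of the column space of $R$. Call such tables *regular*. Regularity involves only contexts shorter than $\ell$. It means that anything estimable without bias from the run-in can be estimated using only the records in $E_\sigma$, for any chosen $\sigma$.

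### 3.3 The Checking Table

To each context $\xi$ of length at least $\ell$, assign a guess $\psi(\xi)$ and a label $j(\xi)$.

1. If $|\xi|<\ell+k$, then $\xi$ is the entire record. Replace its first $\ell$ symbols $e$ by the string $\sigma$ with $e\in E_\sigma$.
2. Keep the last $k$ symbols, and find the codeword $\mathrm{code}(w,j)$ that covers the middle one.
3. If the middle symbol has offset $o\in\{0,\dots,b-1\}$ in that codeword, set $\psi(\xi)=w_o$ and $j(\xi)=j$.

If a step fails or is ambiguous, use label $0$ and any guess.

Consider a record $(e,z(v,\mathbf j))$ with $e\in E_{\sigma(v,\mathbf j)}$, and let $\xi_s$ be its context at time $s$. After the replacement, codeword $i$ occupies positions $(i-1)b,\dots,ib-1$. The middle of the window at time $s$ is position $s-b$. Hence

$$\psi(\xi_s)=v_s,\qquad j(\xi_s)=j_{\lfloor s/b\rfloor},\qquad 0\le s\le t.\tag{4}$$

In particular, such a record determines $(v,\mathbf j)$.

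Let $\chi(0)=-1$ and $\chi(z)=1/(m-1)$ for $z\ne0$. Given a positive memoryless table $p_0$, define

$$p_\varepsilon(z\mid\xi,u)=p_0(z\mid u)+\frac{\varepsilon}{b}\,j(\xi)\,\chi(z)\,\mathbf 1\{u=\psi(\xi)\}\qquad(|\xi|\ge\ell),\tag{5}$$

and use any regular entries for shorter contexts. Since $\sum_z\chi(z)=0$, this is a positive table for $0<\varepsilon<\min p_0$. It tilts the next reading slightly when the guess is correct.

## 4 THEORETICAL GUARANTEES

**Finding 1: The spectral radius replaces the number of states.**

**Theorem 1 (Entropy threshold).**

**(a)** *Suppose $\rho<\min(d_Z,d_W)$, and take $\ell,K_0$ from (3). The following hold for all $K\ge K_0$ and $T\ge1$.*

- *(i) For every treatment mechanism and almost every pair of tables, the recursions are valid for all confounder laws and outcome mechanisms.*
- *(ii) For almost every choice of confounder law, tables and treatment mechanism, $\theta$ is identified whatever the outcome mechanism.*

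**(b)** *For any $\ell$ and $K$, if*

$$N_T>2d_U\,d^{\,\ell+T},\tag{6}$$

*then $\theta$ is unidentified at almost every model. This remains true when the confounder law and both tables are known. If $\rho>\min(d_Z,d_W)$, then (6) holds for all large $T$.*

The code of Section 3 appears only in the proof: a table drawn from any density works with probability one. Below the threshold, $\rho$ can itself be read from the observed law.

**Corollary 2.** *In the setting of (a)(i), the matrix with entries $P(\bar Z_t=x,\bar W_t=\omega,I_t=1)$ has rank between $N_{t+1}$ and $N_{\ell+t+1}$. Its rank is therefore $\rho^{t}e^{o(t)}$.*

**Finding 2: The gain requires serial dependence.**

**Theorem 3 (Necessary memory).** *Let $\Delta$ be the largest out-degree of $G$, and let $T\ge2$. Suppose*

$$\Delta>1+(d_W-1)\,d_W^{\,K}.$$

*Then for every $\ell$, confounder law, pair of tables and treatment mechanism, there is an outcome mechanism at which $\theta$ is unidentified.*

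For $K=0$, the conclusion of Theorem 1(a)(ii) therefore requires $d_W\ge\Delta$. The out-degree can equal $d_U$ while $\rho=1$.

**Finding 3: The cost in the horizon need only be singly exponential.**

A generic rank statement says nothing about the size of the bridges. For the tables (5), they can be written down.

**Theorem 4 (Explicit bridges).** *Suppose $\rho<d$, and take $\ell,K_0$ from (3). Fix positive memoryless tables for $Z$ and $W$, and $\varepsilon>0$ smaller than all their entries. There are tables of order $K_0$, entrywise within $\varepsilon$ of these, and a constant $c$, with the following property. For every $T$ and every model with these tables in which each $\pi_t\ge\eta$ depends on $\bar Z_t$ only through $Z_t$, the recursions are valid and have solutions with*

$$|H_t|\le c\,(6d_W/\varepsilon)^{t+1},\qquad |Q_t|\le c\,\big(6d_Z/(\varepsilon\eta)\big)^{t+1}.$$

For estimation from $n$ independent trajectories, use the joint maximum moment restriction loss of Anonymous (2027), with an indicator kernel and a ridge penalty:

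$$\hat h=\arg\min_h\ \sum_{t,x}\Big(\mathbb P_n\big[I_t\mathbf 1(\bar Z_t=x)(H_t-H_{t+1})\big]\Big)^2+\frac{\|h\|^2}{n},\qquad\hat\theta=\mathbb P_n\hat H_0.$$

Here $h$ is the vector of all values of $h_0,\dots,h_{T-1}$, and $\|\cdot\|$ is the Euclidean norm.

**Proposition 5.** *If the recursions are valid and $h,q$ solve them, then*

$$\mathbb E|\hat\theta-\theta|\le16\,T\,(1+\|h\|)(1+\|q\|)\,n^{-1/2}.$$

*Under Theorem 4 this bound is $e^{O(T)}n^{-1/2}$.*

Exponential dependence on $T$ is unavoidable here even without confounding. If treatments are fair coin flips, only a fraction $2^{-T}$ of subjects follow $\bar a$.

## 5 EXAMPLES

Table 1 applies the results to a confounder with $D\ge3$ levels.

*Table 1: Categories per proxy needed for generic identification at all horizons.*

| Dynamics | $\rho$ | Categories needed |
|---|---|---|
| Unrestricted | $D$ | $D$ |
| At most one level up or down per visit | $1+2\cos\frac{\pi}{D+1}$ | 3 |
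| Progressive, with any forward jump | $1$ | 2 |
| Any jump, each level held at least $\tau$ visits | positive root of $\rho^{\tau-1}(\rho-1)=D-1$ | 2 if $D\le2^{\tau-1}$ |

**Progressive disease.** Here $N_j=\binom{j+D-1}{j}$ and $\Delta=D$. A memoryless outcome proxy needs $D$ categories. Binary autoregressive proxies suffice, and (3) can be met with $\ell,K_0=O(D)$. This run-in has the optimal order: at $T=D$, condition (6) holds unless $\ell\ge D-O(\log D)$.

**Minimum holding time.** In the last row, the state includes a counter of the time since the last jump, capped at $\tau$. With four-hourly visits and levels that last at least a day, $\tau=6$. Binary proxies then suffice for 32 levels and fail for 34.

**The boundary $\rho=d$.** Both behaviors occur. For the complete graph on $d$ states, take $\ell=K=0$. The matrices (7) below have full row rank at the table $p(z\mid u)=\mathbf 1\{z=u\}$, and hence at almost every table. The rest of the proof of Theorem 1(a) then applies. In contrast, join two such graphs by all edges from the first to the second. Then $\rho=d$ still, but $N_T\ge(T-1)d^T$, so (6) eventually holds.

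## 6 CONCLUSION

For autoregressive proxies, the richness that PCI requires is set by how fast the number of possible hidden histories grows. The familiar counting rule is the case in which every transition is possible. The existing bridge equations need no change to benefit from this. Two questions remain open: which graphs with $\rho=d$ permit identification, and how large the bridges are for a typical table.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Apart from standard linear algebra and probability, the proofs use one external result, Edmonds' base-packing theorem, which is stated in Appendix B.

---

Appendix A reduces validity to two linear equations. Appendix B proves the lemmas used in Section 3. Appendices C, D and E prove the positive, negative and quantitative results. Appendices F and G cover related work and limitations.

## A FROM LATENT EQUATIONS TO IDENTIFICATION

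For a table $p$ and a positive weight $\Pi(v,e,z)$, define the matrix

$$M\big((\mathbf u,v),(e,z)\big)=R(\mathbf u,e)\,\Pi(v,e,z)\prod_{s=0}^tp(z_s\mid\xi_s,v_s).\tag{7}$$

Rows range over $\mathcal P_\ell\times\mathcal P_{t+1}$, and columns over proxy records up to time $t$. Let $B_t$ be this matrix for $W$, with $\Pi=1$. Let $C_t$ be this matrix for $Z$, with $\Pi=\prod_{s=0}^t\pi_s(a_s\mid v_{0:s},(e,z_{0:s}),\bar a_{s-1})$.

Let $\mu_t(\mathbf u,v)$ be the probability of the hidden path when treatments are set to $\bar a$. It is zero if $\mathbf uv$ is not a walk. Multiplying the mechanisms gives

$$\begin{aligned}P(\mathbf u,v,\ \bar Z_t=x,\ \bar W_t=\omega,\ I_t=1)&=\mu_t\,C_t(\cdot,x)\,B_t(\cdot,\omega),\\ P(\mathbf u,v,\ \bar Z_{t-1}=x,\ \bar W_t=\omega,\ I_{t-1}=1)&=\mu_t\,C_{t-1}(\cdot,x)\,B_t(\cdot,\omega)\qquad(t\ge1),\end{aligned}\tag{8}$$

where each factor is evaluated at the relevant initial part of $(\mathbf u,v)$.

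Let $F_t(e,v)\in[0,1]$ be the mean outcome under $\bar a$, given run-in $W$-readings $e$ and $U_{0:t}=v$. The run-in path affects later variables only through $U_0$ and the readings. So the mean outcome under $\bar a$ given the whole hidden path so far is

$$V_t(\mathbf u,v)=\sum_eR^W(\mathbf u,e)F_t(e,v).\tag{9}$$

**Lemma A.1.** *If $B_th_t=V_t$ and $C_tq_t=\mathbf 1$ for all $0\le t<T$, then $h,q$ solve (1) and the recursions are valid.*

*Proof.* By (8),

$$\mathbb E[I_t\mathbf 1(\bar Z_t=x)H_t]=\sum_{\mathbf u,v}\mu_tC_t(\cdot,x)V_t.$$

For $t<T-1$, replacing $H_t$ by $H_{t+1}$ gives $\sum\mu_{t+1}C_t(\cdot,x)V_{t+1}$, which is the same by iterated expectation. For $t=T-1$, replacing $H_t$ by $Y$ gives the same sum by the definition of $V_{T-1}$. So $h$ solves the outcome recursion.

Likewise, $\mathbb E[I_tQ_t\mathbf 1(\bar W_t=\omega)]$ and $\mathbb E[I_{t-1}Q_{t-1}\mathbf 1(\bar W_t=\omega)]$ both equal $\sum\mu_tB_t(\cdot,\omega)$. So $q$ solves the treatment recursion. Also $\mathbb E[H_0]=\sum\mu_0V_0=\theta$.

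To handle other solutions, define observable arrays $L,\beta,\gamma$ by the following identities in $h$:

$$(Lh-\beta)_{t,x}=\mathbb E[I_t\mathbf 1(\bar Z_t=x)(H_t-H_{t+1})],\qquad\gamma^\top h=\mathbb E[H_0].$$

Only $\beta$ involves $Y$. Summation by parts gives, for all $h$ and $q$,

$$q^\top Lh-\gamma^\top h=\sum_{t=0}^{T-1}\mathbb E[(I_tQ_t-I_{t-1}Q_{t-1})H_t].$$

The two recursions are therefore $Lh=\beta$ and $L^\top q=\gamma$. Any pair of solutions satisfies $\gamma^\top h=q^\top Lh=q^\top\beta$. This common value depends on neither solution, so it is $\theta$. The three expressions in (2) are $\gamma^\top h$, $q^\top\beta$ and $\gamma^\top h+q^\top(\beta-Lh)$. ∎

## B THE CODE AND THE RUN-IN

**Lemma B.1.** *Under (3), there are at least $(b+1)N_b$ words in $[m]^b$ such that, in any concatenation of them padded with 1s, codewords occur only at the aligned positions.*

*Proof.* Let $r=\lceil\log_m2b\rceil$. Then $2b\le m^r<2bm$, and $r\le b-3$ by (3). Take all words $0^r\,1\,x\,1$ in which $x\in[m]^{b-r-2}$ has no $r$ consecutive zeros. By a union bound their number is at least

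$$m^{b-r-2}(1-bm^{-r})\ge\frac{m^{b-3}}{4b}\ge(b+1)N_b.$$

In a padded concatenation, $0^r$ occurs only at the start of an aligned word. Every codeword begins with $0^r$, so there are no other occurrences. ∎

The next proof uses the following result (Edmonds, 1965). *A matroid on a finite set $E$ with rank function $\operatorname{rk}$ has $J$ pairwise disjoint bases if and only if $|E\setminus S|\ge J(\operatorname{rk}E-\operatorname{rk}S)$ for every $S\subset E$.*

**Lemma B.2.** *There are $m^k$ disjoint subsets of $E=[m]^\ell$, each of which indexes a column basis of $R$ for almost every table.*

*Proof.* **Step 1: The generic matroid.** Let $\operatorname{rk}S$ be the maximum, over tables, of the rank of the columns $S$ of $R$. Minors are polynomials in the table, and a nonzero polynomial vanishes only on a null set. So almost every table attains all these maxima simultaneously, and $\operatorname{rk}$ is the rank function of its column matroid.

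**Step 2: Symmetry.** Since $K\ge\ell$,

$$R(\mathbf u,e)=\prod_{i=1}^\ell p(e_i\mid e_{1:i-1},\mathbf u_i).$$

View words as vertices of the rooted $m$-ary tree of depth $\ell$. For an automorphism $g$ of this tree, write $g(\xi z)=g(\xi)z'$ and set $p^g(z\mid\xi,u)=p(z'\mid g(\xi),u)$. The map $p\mapsto p^g$ is a bijection on run-in tables, and $R_{p^g}(\mathbf u,e)=R_p(\mathbf u,ge)$. Hence $\operatorname{rk}(gS)=\operatorname{rk}S$.

**Step 3: Packing.** The automorphisms act transitively on $E$. Take a basis $E'$ and a uniformly random $g$. The set $gE'\cap S$ is independent, so

$$\operatorname{rk}S\ge\mathbb E\,|gE'\cap S|=\frac{|S|}{|E|}\operatorname{rk}E.$$

Since $\operatorname{rk}E\le N_\ell\le m^{\ell-k}$,

$$\operatorname{rk}E-\operatorname{rk}S\le\frac{|E\setminus S|}{|E|}\operatorname{rk}E\le m^{-k}|E\setminus S|.$$

Edmonds' theorem now gives $m^k$ disjoint bases. ∎

## C IDENTIFICATION BELOW THE THRESHOLD

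**Proposition C.1 (Completeness of the history).** *Assume (3) and $K\ge K_0$. Fix $t\ge0$ and a positive weight $\Pi$. For almost every table, the column space of $M$ equals*

$$\mathcal S=\Big\{(\mathbf u,v)\mapsto\sum_eR(\mathbf u,e)F(e,v)\ :\ F\text{ arbitrary}\Big\}.$$

*Proof.* By (7), every column of $M$ lies in $\mathcal S$. At a regular table, $\dim\mathcal S=\operatorname{rk}(E)\,N_{t+1}$. It suffices to find a minor of this size that is not the zero polynomial.

Fix regular entries for the short contexts, and a row basis $\mathcal U\subset\mathcal P_\ell$ of the resulting $R$. Take the rows $(\mathbf u,v')\in\mathcal U\times\mathcal P_{t+1}$. Set all labels to $1$, and take the columns $(e,z(v,\mathbf 1))$ with $v\in\mathcal P_{t+1}$ and $e\in E_{\sigma(v,\mathbf 1)}$. These columns are distinct by (4).

Evaluate this square submatrix at the table (5). Each entry is a polynomial in $\varepsilon$ of degree at most $t+1$. By (4), its coefficient of $\varepsilon^{t+1}$ is

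$$R(\mathbf u,e)\ \Pi(v,e,z)\ b^{-(t+1)}\prod_{s=0}^t\chi(z_s)\ \mathbf 1\{v'=v\},\qquad z=z(v,\mathbf 1).$$

These coefficients form a block-diagonal matrix, with one block for each $v$. Each block is $R[\mathcal U,E_\sigma]$ with its columns multiplied by nonzero numbers. The submatrix at the intersection of a row basis and a column basis is invertible, so every block is invertible.

The minor therefore has a nonzero leading coefficient in $\varepsilon$. It is nonzero for some small $\varepsilon>0$, where (5) is a positive table. ∎

**Proof of Theorem 1(a)(i).** Apply Proposition C.1 to $B_t$ and $C_t$ for each $t<T$. These matrices involve neither the confounder law nor the outcome mechanism. For $W$, equation (9) shows that $V_t\in\mathcal S$. For $Z$, the choice $F=1$ shows that $\mathbf 1\in\mathcal S$, because the rows of $R$ sum to one. Lemma A.1 applies. ∎

**Proof of Theorem 1(a)(ii).** It remains to exclude an exceptional model with the same observed law and a different $\theta$. The quantities $L,\beta,\gamma,\theta$ are polynomials in the parameters. Let $\Omega^*$ be the set of models at which $L$ has its maximal rank. This set is open, has full measure, and places no restriction on $y$.

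The pseudoinverse is continuous on matrices of constant rank, so $\gamma^\top L^+\beta$ is continuous on $\Omega^*$. It equals $\theta$ wherever the recursions are valid. By part (i) and Fubini's theorem, that is a dense subset of $\Omega^*$. Hence $\theta=\gamma^\top L^+\beta$ throughout $\Omega^*$.

A model with the same observed law as a member of $\Omega^*$ has the same $L,\beta,\gamma$. It therefore lies in $\Omega^*$ and has the same $\theta$. ∎

**Proof of Corollary 2.** By (8), the matrix is $C_t^\top\operatorname{diag}(\mu_t)B_t$. The vector $\mu_t$ has $N_{\ell+t+1}$ nonzero entries, which gives the upper bound.

By Proposition C.1, both column spaces contain the indicator of each $v\in\mathcal P_{t+1}$. Multiplying on the left and right by suitable matrices thus yields the diagonal matrix with entries $\sum_{\mathbf u}\mu_t(\mathbf u,v)$. These entries are positive, since every walk extends backwards. ∎

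## D NON-IDENTIFICATION

Fix a state $u^*$, and let $\mathcal V$ be the set of walks in $\mathcal P_T$ that start there. Let $\mu>0$ be the law of $U_{0:T-1}$ under $\bar a$ given $U_0=u^*$. For functions on $\mathcal V$, write $\langle f,g\rangle=\sum_v\mu(v)f(v)g(v)$.

Let $x=(e,z)$ and $\omega=(e',w)$ denote complete $Z$- and $W$-records. Consider subjects who follow $\bar a$ up to time $T-2$. Use the superscript $+$ if their last treatment is $a_{T-1}$, and $-$ otherwise. Define these functions of $v\in\mathcal V$:

- $B_\omega$ is the product of the $W$-table entries at times $0,\dots,T-1$.
- $C^\pm_x$ is the product of the $Z$-table entries and treatment probabilities at those times.
- $y^\pm_\omega$ is the outcome mean.

The probability of $\{U_0=u^*,\ I_{T-2}=1,\ x,\ \omega,\ \pm\}$, and that of the same event with $Y=1$, equal $P(U_0=u^*,e,e')$ times

$$\langle C^\pm_x,B_\omega\rangle\qquad\text{and}\qquad\langle C^\pm_x,B_\omega y^\pm_\omega\rangle,\tag{10}$$

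respectively. This stratum contributes $P(U_0=u^*)\langle\mathbf 1,V\rangle$ to $\theta$, where

$$V=\sum_\omega P(e'\mid U_0=u^*)\,B_\omega y^+_\omega.$$

Only $\pi_{T-1}$ and $y^+$ will be changed, and only on $\{U_0=u^*,I_{T-2}=1\}$. The observed law is then unchanged provided (10) is unchanged. All probabilities lie in $(0,1)$, so sufficiently small changes give legitimate models.

**Lemma D.1.** *If $\mathbf 1\notin\operatorname{span}_x\{C^+_x\}$, then $\theta$ is unidentified.*

*Proof.* Choose $\nu$ orthogonal to every $C^+_x$, with $\langle\nu,\mathbf 1\rangle\neq0$. Replace $B_\omega y^+_\omega$ by $B_\omega y^+_\omega+\alpha\nu$ for a small $\alpha\ne0$. This preserves (10), and changes $\langle\mathbf 1,V\rangle$ by $\alpha d_W^{\,T}\langle\nu,\mathbf 1\rangle\ne0$. ∎

**Lemma D.2.** *If $V\notin\operatorname{span}_\omega\{B_\omega,\ B_\omega y^-_\omega\}$, then $\theta$ is unidentified.*

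*Proof.* Choose $\nu$ orthogonal to that span, with $\langle\nu,V\rangle\ne0$. For fixed $e'$, $\sum_wB_{(e',w)}=\mathbf 1$, so $\langle\nu,\mathbf 1\rangle=0$. Put $g_x=\langle C^+_x,\mathbf 1\rangle$ and $f_\omega=\langle\nu,B_\omega y^+_\omega\rangle$. Make the replacements

$$C_x^\pm\ \to\ C_x^\pm\pm\alpha g_x\nu,\qquad B_\omega y_\omega^+\ \to\ B_\omega y_\omega^+-\alpha f_\omega\mathbf 1.$$

The first preserves $C_x^++C_x^-$, so it is a change of $\pi_{T-1}$ alone. Three of the four arrays in (10) are unchanged by orthogonality. The fourth, $\langle C^+_x,B_\omega y^+_\omega\rangle$, changes by

$$\alpha g_xf_\omega-\alpha g_xf_\omega-\alpha^2g_xf_\omega\langle\nu,\mathbf 1\rangle=0.$$

However, $\langle\mathbf 1,V\rangle$ changes by $-\alpha\langle\nu,V\rangle\neq0$. ∎

**Proof of Theorem 1(b).** By (6), some $u^*$ has $|\mathcal V|>2d^{\,\ell+T}$.

Suppose $d=d_W$. The span in Lemma D.2 has at most $2d^{\,\ell+T}$ generators, so it is a proper subspace. It does not involve $y^+$. The linear map $y^+\mapsto V$ is onto, because $V=y^+$ when $y^+$ does not depend on $\omega$. So the lemma applies for almost every $y^+$.

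Suppose $d=d_Z$. Fix a reference record $x_0$, and write the last probability of following $\bar a$ as $s(v)\,r(v,x)$ with $r(v,x_0)=1$. This is a smooth change of coordinates. Then $C^+_x=s\,\tilde C_x$, where $\tilde C_x$ does not involve $s$. The hypothesis of Lemma D.1 fails only if $1/s$ lies in the span of the $\tilde C_x$. That span is a proper subspace, so the failure occurs for a null set of $s$.

Fubini's theorem completes both cases. Neither lemma changes the confounder law or the tables. ∎

**Proof of Theorem 3.** Take a walk in $\mathcal P_{T-1}$ that ends at a state of out-degree $\Delta$, and let $u^*$ be its first state. On its $\Delta$ extensions, $B_\omega(v)$ is a common factor times $p^W(w_{T-1}\mid\xi_{T-1},v_{T-1})$.

At most $d_W^K$ contexts are possible at time $T-1$. Each array $(\xi,w)\mapsto p^W(w\mid\xi,u)$ has equal sums over $w$ for all these contexts. Such arrays form a space of dimension at most $1+(d_W-1)d_W^K<\Delta$. Hence some $\nu\ne0$, supported on the extensions, is orthogonal to every $B_\omega$, and so also to $\mathbf 1$.

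Take $y^-=1/2$ and $y^+=1/2+\delta\nu$ with small $\delta>0$. Then $\langle\nu,V\rangle=\delta\langle\nu,\nu\rangle\ne0$, and Lemma D.2 applies. ∎

## E EXPLICIT BRIDGES AND ESTIMATION

### E.1 Proof of Theorem 4

For each proxy use the table (5). Regular tables are dense, so the entries for short contexts can be chosen within $\varepsilon$ of $p_0$. Write $\pi_s(v,z_s)$ for the probability of $a_s$ along the regime, which depends on $v$ only through $v_{0:s}$. For the proxy $W$, set $\pi_s=1$ and $\eta=1$.

By Lemma A.1 and (9), it suffices to solve

$$(Mf)(\mathbf u,v)=\sum_eR(\mathbf u,e)F(e,v)\tag{11}$$

for every $F$ with $|F|\le1$, with $|f|\le c\,(6m/(\varepsilon\eta))^{t+1}$.

**Step 1: The formula.** Since $E_\sigma$ indexes a column basis, there are coefficients $\Phi_\sigma$, independent of $t$, with

$$R(\cdot,e)=\sum_{e'\in E_\sigma}R(\cdot,e')\,\Phi_\sigma(e',e).$$

Let $\delta_a(j)=(-1)^{a-j}/(j!\,(a-j)!)$. If $P$ is a polynomial of degree at most $a$, then $\sum_{j=0}^a\delta_a(j)P(j)$ is its coefficient of degree $a$. This is the usual finite-difference identity.

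On the record $(e',z)$ with $z=z(v,\mathbf j)$, $\sigma=\sigma(v,\mathbf j)$ and $e'\in E_\sigma$, define

$$f(e',z)=\Big[\sum_e\Phi_\sigma(e',e)F(e,v)\Big]\ \prod_{i=0}^J\delta_{b_i}(j_i)\ \prod_{s=0}^t\frac{b}{\varepsilon\,\chi(z_s)\,\pi_s(v,z_s)}.\tag{12}$$

Set $f=0$ on all other records. This is well defined by (4).

**Step 2: Summing over the run-in.** By (4), the table entries at times $s\ge0$ are the same for all $e'\in E_\sigma$. Summing over $e'$ first gives

$$(Mf)(\mathbf u,v')=\sum_v\Big[\sum_eR(\mathbf u,e)F(e,v)\Big]S(v,v'),\qquad S(v,v')=\sum_{\mathbf j}\prod_{i=0}^J\delta_{b_i}(j_i)\,P_i,$$

where

$$P_i=\prod_{s\text{ in block }i}\frac{\pi_s(v',z_s)}{\pi_s(v,z_s)}\left[\frac{b\,p_0(z_s\mid v'_s)}{\varepsilon\,\chi(z_s)}+j_i\,\mathbf 1\{v'_s=v_s\}\right].$$

**Step 3: Summing over the labels.** The readings in block $i$ depend on $\mathbf j$ only through $j_{i+1}$. Those in the last block do not depend on $\mathbf j$ at all. So among the $P_i$, only $P_0$ involves $j_0$, and it is a polynomial in $j_0$ of degree at most $b_0$.

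Its coefficient of degree $b_0$ is zero unless $v'=v$ on block $0$. In that case the ratios of $\pi_s$ equal one, and the coefficient is one. Summing over $j_0$ therefore leaves the indicator that the paths agree on block $0$. This indicator does not depend on $j_1$.

If the paths agree on block $0$, the same argument applies to $j_1$, then to $j_2$, and so on. Thus $S(v,v')=\mathbf 1\{v=v'\}$, which proves (11).

**Step 4: The size of $f$.** The bracket in (12) is bounded independently of $t$, and $|\chi|\ge1/m$. For a full block, $b!\ge(b/3)^b$ gives

$$b^b|\delta_b(j)|\le\frac{(2b)^b}{b!}\le6^b.$$

For the last block, $b^{b_J}|\delta_{b_J}(j)|\le b^b$, which is a constant. Multiplying these bounds gives the claim. ∎

### E.2 Proof of Proposition 5

Let $\hat L,\hat\beta,\hat\gamma$ be the empirical versions of the arrays in Appendix A. The objective is $\|\hat Lh-\hat\beta\|^2+\|h\|^2/n$. Put

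$$\zeta=\sqrt n\,\max\big(\|\hat L-L\|_F,\ \|\hat\beta-\beta\|,\ \|\hat\gamma-\gamma\|\big).$$

One trajectory contributes at most $2T-1$ entries to $\hat L$, and one each to $\hat\beta$ and $\hat\gamma$, all bounded by one in absolute value. Hence $\mathbb E\zeta^2\le2T+1$ and $\mathbb E(1+\zeta)^2\le8T$.

Let $\Lambda=(1+\zeta)(1+\|h\|)$. The objective at the solution $h$ is at most $\Lambda^2/n$. So $\|\hat h\|\le\Lambda$ and $\|\hat L\hat h-\hat\beta\|\le\Lambda/\sqrt n$. It follows that

$$\|L\hat h-\beta\|\le\frac{\Lambda+\zeta\Lambda+\zeta}{\sqrt n}\le\frac{2(1+\zeta)\Lambda}{\sqrt n}.$$

Since $\gamma=L^\top q$ and $\theta=q^\top\beta$,

$$|\hat\theta-\theta|=\big|(\hat\gamma-\gamma)^\top\hat h+q^\top(L\hat h-\beta)\big|\le\frac{2(1+\|q\|)(1+\|h\|)(1+\zeta)^2}{\sqrt n}.$$

Taking expectations proves the bound. Under Theorem 4, $h$ and $q$ have $e^{O(T)}$ entries, each of size $e^{O(T)}$. ∎

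## F RELATED WORK

**Proximal causal inference.** Outcome bridges are due to Miao et al. (2018), and treatment bridges to Cui et al. (2024). The closest identification theory is that of Ying et al. (2023), whose recursions are used here. They assume completeness for the hidden history, and their counting rule is correct when all histories are possible and there is no run-in. The argument in Lemma A.1, that existence of both latent bridges makes every observed solution usable, follows Kallus et al. (2021). Meza & Singh (2025) and Anonymous (2027) study estimation of nested bridges and take identification as given.

**Hidden Markov structure.** Hu & Shum (2012) and Tennenholtz et al. (2020) obtain identification from Markov restrictions, and Nair & Jiang (2021) weaken the rank conditions by using multi-step proxies. Hidden Markov models with more states than symbols are generically identifiable (Allman et al., 2009). Sharan et al. (2017) give identifiability and learning results for sparse transitions. In these works, a window of readings separates the values of one hidden state. Proposition C.1 instead separates entire hidden paths, including the last step, with no later readings. This is what permits history-dependent treatment and outcome mechanisms. Balsells-Rodas et al. (2026) prove linear independence of trajectory laws for regime-switching autoregressions with continuous observations. They start from linear independence of the one-step laws, which is impossible in any fixed context when there are more states than symbols.

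**Borrowed techniques.** Proving generic rank from one special parameter is standard (Allman et al., 2009). That an entropy gap permits sliding-block coding is classical (Krieger, 1982; Adler et al., 1983; Boyle, 1983). Lemma B.1 is a prefix-synchronized code in the manner of Gilbert (1960). The averaging step in Lemma B.2 is the known argument that a matroid with a transitive symmetry group is uniformly dense. Extracting a coefficient by interpolation, as in Appendix E, is familiar from algebraic complexity (Bini, 1980). The contribution here is to combine these tools so that the proxy's own noise supplies the code, and to derive the resulting threshold.

## G LIMITATIONS

Theorem 1(a) is generic among all tables of order $K$. It need not hold within a narrower family, and Theorem 3 shows that first-order autoregression is insufficient for some graphs. The constants in (3) are not optimized. The bounds of Theorem 4 apply only to the constructed tables, and the sample sizes they imply are very large. Transitions outside $G$ must have probability exactly zero.

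Theorem 1(b) uses the freedom of treatment and outcome to depend on the whole hidden history. Markov restrictions on those mechanisms may restore identification above the threshold. The theorem also gives no lower bound on the width of the identified set.
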